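# A Short Convergence Proof for the Parallel Splitting Augmented Lagrangian Method for Two-Block Separable Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel splitting augmented Lagrangian method (PSALM) of Liu, Duan, and Wang has a proximal parameter $\nu>0$ and a step size $\alpha$. For closed proper convex two-block problems with a saddle point and constraint matrices of full column rank, it converges when $0<\alpha<2\nu/(1+\nu)$. We give a short, self-contained proof of this theorem. Written in terms of the sum and the difference of the two blocks, one monotonicity inequality shows that an iteration strictly shortens the distance between any two points, in a suitable norm, unless it moves both by the same vector. Convergence then follows by compactness. At no extra cost, the proof covers the larger range $0<\alpha<2\min\{1,\nu\}$ known from the theory of indefinite proximal methods. We also derive the ergodic and nonergodic $\mathcal O(1/t)$ rates on this range.

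## 1. Introduction

Sparse recovery and the separation of a video into background and foreground both lead to convex programs of the form

$$
\min\{\theta_1(x_1)+\theta_2(x_2)\mid A_1x_1+A_2x_2=b,\ x_1\in\mathcal X_1,\ x_2\in\mathcal X_2\}, \tag{1}
$$

with $A_i\in\mathbb R^{\ell\times n_i}$, $b\in\mathbb R^\ell$, convex sets $\mathcal X_i\subseteq\mathbb R^{n_i}$, and convex functions $\theta_i:\mathcal X_i\to\mathbb R$. For $\beta>0$, put

$$
\mathcal L_\beta(x_1,x_2,\lambda)=\theta_1(x_1)+\theta_2(x_2)-\langle\lambda,A_1x_1+A_2x_2-b\rangle+\frac\beta2\|A_1x_1+A_2x_2-b\|^2 .
$$

The augmented Lagrangian method (ALM) minimizes $\mathcal L_\beta$ over both blocks together. Treating the blocks in parallel is cheaper, but He, Hou, and Yuan [1] showed that it can destroy convergence. He, Xu, and Yuan [2] showed that sufficiently large proximal terms restore it.

Liu, Duan, and Wang [3] studied the proximal scheme PSALM, stated as Algorithm 1 below. Their main theorem is its global convergence for $0<\alpha<2\nu/(1+\nu)$. They rewrite the scheme as a prediction followed by a correction, check that three block matrices are positive definite, and invoke a general convergence theorem of He and Yuan [4].

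The simplest earlier proof that we know is that of Deng, Lai, Peng, and Yin [5]. Their theorem allows more blocks and general proximal terms, and for PSALM it gives exactly the range of [3]. They bound the decrease of the distance to a solution by a quadratic form, control the cross terms of that form with auxiliary parameters, and refer to the theory of contraction methods for the passage to the limit.

The larger range $0<\alpha<2\min\{1,\nu\}$ is also known. It is the two-block case of the work of He, Ma, and Yuan [6] on the indefinite proximal ALM, whose optimal factor $(2+\alpha)/4$ is recalled in [7]. Banert, Upadhyaya, and Giselsson [8] obtained the corresponding bound for the Chambolle–Pock method, using a Lyapunov function built from objective values and two consecutive iterates.

Our contribution is a simpler proof. Under Assumption 1 below, we exhibit a norm, given by three squares with scalar weights, in which the iteration map itself is nonexpansive. The inequality expressing this also identifies the limit. The proof needs no auxiliary sequence, no positive definiteness test for a block matrix, no parameter to be tuned, and no limit in an optimality condition. The ideas that it borrows are credited in Remark 2.

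Section 2 gives this proof, which consists of Lemma 1 and Theorem 1, and then derives the three rate theorems of [3]. Section 3 shows that the range of $\alpha$ is exact when $\nu\le1$, and Section 4 concludes.

## 2. Algorithm and Convergence Results

We extend $\theta_i$ by $+\infty$ outside $\mathcal X_i$ and write

$$
x=(x_1,x_2),\quad w=(x,\lambda),\quad \theta(x)=\theta_1(x_1)+\theta_2(x_2),\quad \mathcal A=(A_1,A_2),
$$

$$
\mathcal W=\mathcal X_1\times\mathcal X_2\times\mathbb R^\ell,\qquad F(w)=(-\mathcal A^\top\lambda,\ \mathcal Ax-b).
$$

As in [3], $\mathcal W^*$ is the set of saddle points, that is, of $w^*\in\mathcal W$ with $\theta(x)-\theta(x^*)+\langle w-w^*,F(w^*)\rangle\ge0$ for all $w\in\mathcal W$. Block by block, this condition reads

$$
A_i^\top\lambda^*\in\partial\theta_i(x_i^*)\quad(i=1,2),\qquad \mathcal Ax^*=b. \tag{2}
$$

**Algorithm 1** (PSALM [3]). Choose $\alpha,\beta,\nu>0$ and a starting point $w^0$. For $k=0,1,\dots$, compute

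$$
\begin{cases}
x_1^{k+1}=\arg\min_{x_1}\left\{\mathcal L_\beta(x_1,x_2^k,\lambda^k)+\frac{\nu\beta}2\|A_1(x_1-x_1^k)\|^2\right\},\\[1ex]
x_2^{k+1}=\arg\min_{x_2}\left\{\mathcal L_\beta(x_1^k,x_2,\lambda^k)+\frac{\nu\beta}2\|A_2(x_2-x_2^k)\|^2\right\},\\[1ex]
\lambda^{k+1}=\lambda^k-\alpha\beta(\mathcal Ax^{k+1}-b).
\end{cases}
$$

**Assumption 1.** The extended functions $\theta_1,\theta_2$ are proper, lower semicontinuous, and convex; $A_1$ and $A_2$ have full column rank; $\mathcal W^*\ne\varnothing$; and $0<\alpha<2\min\{1,\nu\}$.

*Remark 1.* Since $\nu/(1+\nu)<\min\{1,\nu\}$, every step size allowed in [3] is allowed here. In [3], $\mathcal W^*\neq\varnothing$ is inferred from the solvability of (1). That inference requires a constraint qualification, so we list the property as a hypothesis. It is necessary for the conclusion of Theorem 1.

Each subproblem is strongly convex and so has exactly one solution. Hence $w^{k+1}=Tw^k$ for a map $T$ defined on the whole space. With $\mu=1+\nu$, the point $w^+=Tw$ is characterized by

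$$
\begin{aligned}
&A_i^\top\big[\lambda-\beta(\mathcal Ax-b)+\beta\mu A_i(x_i-x_i^+)\big]\in\partial\theta_i(x_i^+)\quad(i=1,2),\\
&\lambda^+=\lambda-\alpha\beta(\mathcal Ax^+-b).
\end{aligned} \tag{3}
$$

For $w^+=w$, conditions (3) reduce to (2). Thus $\mathcal W^*$ is the set of fixed points of $T$.

To a vector $d=(d_1,d_2,d_\lambda)$ we attach the *coordinates*

$$
u=A_1d_1+A_2d_2,\qquad v=A_1d_1-A_2d_2,\qquad p=d_\lambda/\beta .
$$

They determine $d$, by the rank assumption. The restriction on $\alpha$ says that

$$
\delta:=\mu-\alpha-|\nu-1|=2\min\{1,\nu\}-\alpha>0 .
$$

In particular $\mu>\alpha$, so a norm $N$ is defined by

$$
N(d)^2=(\mu-\alpha)\|u\|^2+\mu\|v\|^2+\frac2\alpha\|p\|^2 . \tag{4}
$$

**Lemma 1.** *Let Assumption 1 hold. For any two points $w,\widetilde w$, let $d=w-\widetilde w$ and $d^+=Tw-T\widetilde w$ have coordinates $(u,v,p)$ and $(u^+,v^+,p^+)$. Then $p^+=p-\alpha u^+$ and*

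$$
N(d^+)^2\le N(d)^2-\delta\big(\|u\|^2+\|u^+\|^2\big)-\mu\|v-v^+\|^2 . \tag{5}
$$

*Proof.* Write (3) for $w$ and for $\widetilde w$. The multiplier updates give $p^+=p-\alpha u^+$, and the monotonicity of $\partial\theta_1$ and $\partial\theta_2$ gives

$$
0\le\langle p-u,u^+\rangle+\mu\sum_{i=1}^2\langle A_i(d_i-d_i^+),A_id_i^+\rangle .
$$

The sum equals $\frac12\langle u-u^+,u^+\rangle+\frac12\langle v-v^+,v^+\rangle$. Multiplying by $4$, we get

$$
2\mu\|u^+\|^2\le4\langle p,u^+\rangle+2(\nu-1)\langle u,u^+\rangle+2\mu\langle v-v^+,v^+\rangle .
$$

This becomes (5) on substituting

$$
\begin{aligned}
4\langle p,u^+\rangle&=\tfrac2\alpha\big(\|p\|^2-\|p^+\|^2\big)+2\alpha\|u^+\|^2,\\
2(\nu-1)\langle u,u^+\rangle&\le(\mu-\alpha-\delta)\big(\|u\|^2+\|u^+\|^2\big),\\
2\langle v-v^+,v^+\rangle&=\|v\|^2-\|v^+\|^2-\|v-v^+\|^2 .
\end{aligned}
$$

The first and third lines are expansions of squares, and the second holds because $\mu-\alpha-\delta=|\nu-1|$. □

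**Theorem 1** (global convergence). *Under Assumption 1, the PSALM sequence $\{w^k\}$ converges to a point of $\mathcal W^*$.*

*Proof.* By (5), $T$ is nonexpansive for $N$, hence continuous. Fix $w^*\in\mathcal W^*$. The distances $N(w^k-w^*)$ decrease to some $\rho\geq 0$, so $\{w^k\}$ has a cluster point $w^\infty$. By continuity, $Tw^\infty$ is a cluster point too, so both lie at distance $\rho$ from $w^*$.

For the pair $(w^\infty,w^*)$, Lemma 1 therefore forces $u=u^+=0$ and $v=v^+$, and then $p=p^+$. Thus $Tw^\infty=w^\infty$, that is, $w^\infty\in\mathcal W^*$. Consequently $N(w^k-w^\infty)$ is nonincreasing. It tends to zero along a subsequence, so it tends to zero. □

*Remark 2.* The calculation in Lemma 1 is closest to the one that Deng et al. use for their convergence rate [5, Lemma 2.5]. The difference lies in the weight of $\|u\|^2$ in (4). Up to a common factor, their analysis of PSALM uses two weights:

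- The weight $\nu+1$, which is also that of [3], compares an iterate with a solution [5, Lemmas 2.1 and 2.2].
- The weight $\nu-1$ compares consecutive iterates [5, Lemma 2.5]. This requires a semidefiniteness hypothesis that can fail for $\nu<1$.

The weight $\nu+1-\alpha$ compares any two points. So Lemma 1 does the work of all three lemmas, on a larger range of $\alpha$, and also supplies the continuity that identifies the limit.

Two other ingredients are classical. Passing to sums and differences is a decomposition along a subspace and its orthogonal complement, as in Spingarn's method [9]. The compactness argument in Theorem 1 is the usual one for paracontractions; see [10].

The proof of the main theorem is now complete, and we turn to the rates. Following [3], set

$$
r^k=\mathcal Ax^k-b,\qquad \widehat w^k=(x^{k+1},\lambda^k-\beta r^k),\qquad \overline w^t=(\overline x^t,\overline\lambda^t)=\frac1t\sum_{k=0}^{t-1}\widehat w^k,
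$$

$$
\|d\|_H^2=\alpha\beta\mu\big(\|A_1d_1\|^2+\|A_2d_2\|^2\big)+\frac1\beta\|d_\lambda\|^2 .
$$

Since $\frac2{\alpha\beta}\|d\|_H^2=N(d)^2+\alpha\|u\|^2$, we have

$$
N(d)^2\le\frac2{\alpha\beta}\|d\|_H^2\le\frac\mu{\mu-\alpha}N(d)^2 . \tag{6}
$$

**Theorem 2** (ergodic convergence rate). *Let Assumption 1 hold, let $w^*\in\mathcal W^*$, and put $\eta=\max\{0,\alpha-2\nu/(1+\nu)\}$. For all $t\ge1$ and $w\in\mathcal W$,*

$$
\theta(\overline x^t)-\theta(x)+\langle\overline w^t-w,F(w)\rangle\le\frac1{2\alpha t}\Big(\|w-w^0\|_H^2+\frac{2\eta}\delta\|w^*-w^0\|_H^2\Big). \tag{7}
$$

*For the step sizes of [3] we have $\eta=0$, and (7) is the bound of [3, Theorem 2].*

*Proof.* We use the calculation of [5, Lemmas 2.1 and 2.2], keeping the objective values. Put $e_i=A_i(x_i^k-x_i^{k+1})$, so that $r^k=r^{k+1}+e_1+e_2$, and let

$$
g_k=\theta(x^{k+1})-\theta(x)+\langle\widehat w^k-w,F(w)\rangle .
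$$

The last inner product equals $\langle\lambda^k-\beta r^k,\mathcal Ax-b\rangle-\langle\lambda,r^{k+1}\rangle$. The subgradient inequalities from (3), followed by expansion of squares, give

$$
\begin{aligned}
g_k&\le\langle\lambda^k-\lambda-\beta r^k,r^{k+1}\rangle+\beta\mu\sum_{i=1}^2\langle e_i,A_i(x_i^{k+1}-x_i)\rangle\\
&=\frac{\|w^k-w\|_H^2-\|w^{k+1}-w\|_H^2}{2\alpha}
+\frac\beta2\Big[(\alpha-2)\|r^{k+1}\|^2-\sum_{i=1}^2\big(\mu\|e_i\|^2+2\langle e_i,r^{k+1}\rangle\big)\Big].
\end{aligned}
$$

Each term of the last sum is at least $-\|r^{k+1}\|^2/\mu$. The bracket is therefore at most $(\alpha-2+2/\mu)\|r^{k+1}\|^2\le\eta\|r^{k+1}\|^2$.

The $u$-coordinate of $w^k-w^*$ is $r^k$, so summing (5) and using (6) gives

$$
\sum_{k\ge0}\|r^{k+1}\|^2\le\frac2{\alpha\beta\delta}\|w^0-w^*\|_H^2 .
$$

Averaging the bounds on $g_k$ over $0\le k<t$ and using the convexity of $\theta$ yields (7). □

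**Theorem 3** (nonergodic convergence rate). *Under Assumption 1, for all $w^*\in\mathcal W^*$ and $t\ge0$,*

$$
\|w^t-w^{t+1}\|_H^2\le\frac{2\mu^2}{\delta(\mu-\alpha)(t+1)}\|w^0-w^*\|_H^2 . \tag{8}
$$

*Proof.* Apply Lemma 1 to $(w^k,w^*)$. Since $w^k-w^{k+1}=d-d^+$ and $\delta\le2\mu$,

$$
\begin{aligned}
N(w^k-w^{k+1})^2&=(\mu-\alpha)\|u-u^+\|^2+2\alpha\|u^+\|^2+\mu\|v-v^+\|^2\\
&\le2\mu\big(\|u\|^2+\|u^+\|^2\big)+\mu\|v-v^+\|^2\\
&\le\frac{2\mu}\delta\big(N(w^k-w^*)^2-N(w^{k+1}-w^*)^2\big).
\end{aligned}
$$

The left side is nonincreasing in $k$ because $T$ is nonexpansive. Summing over $0\le k\le t$ and applying (6) gives (8). □

The residual $M(w^t-\widehat w^t)$ used in [3] equals $(w^t-w^{t+1})/\alpha$. Hence (8) gives [3, Theorem 3] with the explicit constant $c_0=\alpha^2\delta(\mu-\alpha)/(2\mu^2)$.

**Theorem 4** (refined ergodic convergence rate). *Let Assumption 1 hold and let $w^*\in\mathcal W^*$. There is $c>0$ such that, for all $t\ge1$,*

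$$
|\theta(\overline x^t)-\theta(x^*)|\le\frac c{2\alpha t},\qquad\|\mathcal A\overline x^t-b\|\le\frac c{2\alpha t}.
$$

*Proof.* Summing the multiplier updates gives $\mathcal A\overline x^t-b=(\lambda^0-\lambda^t)/(\alpha\beta t)$, which is $\mathcal O(1/t)$ by Theorem 1. By (2), and by (7) with $w=(x^*,0)$,

$$
\langle\lambda^*,\mathcal A\overline x^t-b\rangle\le\theta(\overline x^t)-\theta(x^*)\le\mathcal O(1/t).
$$

The left side is also $\mathcal O(1/t)$, which proves the claim. □

*Remark 3.* The proof of this statement in [3] uses $\theta(\overline x^t)\ge\theta(x^*)$, which need not hold because $\overline x^t$ may be infeasible. The lower bound above replaces that step.

## 3. An Example

We test the step size range on the problem used in [1, 3].

*Example 1.* Let $\theta_1=\theta_2=0$, $\mathcal X_1=\mathcal X_2=\mathbb R$, $A_1=A_2=1$, and $b=0$. For $u=x_1+x_2$ and $p=\lambda/\beta$, conditions (3) give

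$$
\mu u^+=(\nu-1)u+2p,\qquad p^+=p-\alpha u^+ .
$$

The eigenvalues of this linear recursion are the roots of

$$
q(z)=\mu z^2-2(\nu-\alpha)z+\nu-1 .
$$

If $\alpha\ge2\nu$, then $q(-1)=2(2\nu-\alpha)\le0$, so there is a real eigenvalue $z\le-1$. When $(u,p)$ starts at a corresponding eigenvector, PSALM does not converge. For $0<\nu\le1$, the range in Theorem 1 therefore cannot be enlarged. We make no such claim for $\nu>1$.

## 4. Conclusion

Under Assumption 1, the convergence of PSALM follows from the single inequality (5) and compactness. The same inequality gives the nonergodic rate, and one further standard estimate gives the ergodic rates. These results contain Theorems 1–4 of [3]. In particular, the choice $\nu=1$ admits every step size $\alpha\in(0,2)$, so the large values of $\nu$ discussed at the end of [3] are not needed.
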